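# An Independence-Number Threshold for Zero Unique Information in Correlated Poisson and Multinomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bivariate Partial Information Decomposition (PID) is easy to compute when one unique information term vanishes. Goswami, Merkley and Grover showed that this happens for multivariate Poisson channels whose total signal-to-noise ratios (SNRs) are ordered at every order of dependence, provided that events shared by $j$ counts occur at rates proportional to $M^j$, where $M$ is the message. We study how much survives without these exponents.

Suppose that all rates of $\mathbf Y$ are linear in $M$, that every count and every correlated pair has events of its own, and that $M$ takes at least three positive values. We prove that a collection of independent Poisson channels has no unique information relative to $\mathbf Y$ if and only if its total SNR is at most the weighted independence number of the correlation graph of $\mathbf Y$. Arbitrarily weak correlations among $d$ counts can therefore lower the threshold by a factor approaching $d$. The formula fails for two-valued messages. For the same messages, we construct channels on $d$ counts that keep unique information against amplified copies of themselves for gains up to almost $d/2$. For pairwise dependence, and messages whose support has a positive accumulation point, we show that only the exponent $2$ can allow the SNRs of correlated counts to be added. The independence-number formula also holds for multinomial thinning with overlapping counters when $M$ has full support.

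## I. Introduction

A bivariate PID splits $I(M;Y,Z)$ into two unique terms, a redundant term and a synergistic term [1]. The measure of Bertschinger et al. [2] has a decision-theoretic meaning, but it is defined by an optimization over couplings. This optimization can be skipped when one source is a stochastically degraded version of the other, because that source then has zero unique information (UI).

Barrett [3] showed that one UI term always vanishes in Gaussian systems with scalar $M$. Gaussian systems with vector messages have since been solved in closed form [4]; see also [5]. For count data, the closest earlier work is that of Goswami, Merkley and Grover [6]. In their Poisson system, an event shared by $j$ counts has rate proportional to $M^j$. They prove that $UI(M;\mathbf Z\setminus\mathbf Y)=0$ if, at each order $j$, the total SNR of $\mathbf Y$ is at least that of $\mathbf Z$. They note that the powers are chosen to produce a cancellation in the proof. Goswami and Merkley [7] later gave sufficient conditions for affine systems of stable and convolution-closed distributions. Orderings of single-output Poisson channels with dark current are studied in [8]. To our knowledge, no exact condition was known for correlated counts with linear rates.

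In this work, we show how far the exponents in [6] can be relaxed. As an illustration, let $\mathbf Y$ have $d\ge3$ counts. Each count has private events at rate $M$, and each pair has shared events at rate $\varepsilon M^a$. Let $Z\sim\mathrm{Poisson}(bM)$ with $b>0$, and let the support of $M$ have a positive accumulation point.

| Exponent $a>0$ | When is $UI(M;Z\setminus\mathbf Y)=0$? | Source |
|---|---|---|
| $a=2$ | if $b\le d$ | [6] |
| $a=1$ | if and only if $b\le 1+(d-1)\varepsilon$ | Theorem 1 |
| $a\notin\{1,2\}$ | only if $b\le1$ | Theorem 3 |
| $a$ irrational | never | Theorem 3 |

Our main result, Theorem 1, gives the exact threshold for linear rates against independent Poisson channels. It allows any correlation graph and events of any order, provided that each count and each correlated pair has events of its own. The threshold is the same for every prior with at least three positive support points. For these priors, Theorem 2 shows that multiplying all rates of a linear channel by a large constant need not produce a channel that dominates it. Theorem 4 is the multinomial analogue of Theorem 1.

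Our proof technique examines a rare, large output of $Z$. If a degrading kernel exists, then a single output of $\mathbf Y$ accounts for a polynomial fraction of its probability. Three message values then bound the curvature of the log-likelihood of that output, and the curvature is large when the output can be assembled from very different numbers of events. We borrow maximum-entropy approximation of lattice sums (cf. [11]), the touching argument of viscosity solutions [12], moves within a fiber [13], and the Chebyshev expansion used by Carne [14].

Linear rates are of particular interest because they arise whenever $M$ acts as a common gain or exposure time. Examples are neurons with shared Poisson inputs and photon counters with crosstalk.

## II. Background

### A. Definitions and Notations

**Notation.** Let $[d]=\{1,\dots,d\}$ and $\mathbb N_0=\{0,1,\dots\}$. For $x\in\mathbb R^d$ and $S\subseteq[d]$, put $x(S)=\sum_{i\in S}x_i$. The total of a count vector $x$ is $|x|$. We write $P_m$ and $E_m$ for probability and expectation given $M=m$. The message $M$ is a non-negative scalar, and logarithms are natural.

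**Multivariate Poisson distribution.** Following [6], [15], let $\mathcal S$ be a family of non-empty subsets of $[d]$, and let the *generators* $G_S$, $S\in\mathcal S$, be independent Poisson variables. Define
$$Y_i=\sum_{S\ni i}G_S,\qquad\text{abbreviated }\mathbf Y=A\mathbf G .$$
Subscripts $i$ and $ij$ stand for $\{i\}$ and $\{i,j\}$.

### B. PID Background

Let $\Delta_P$ be the set of laws of $(M,Y,Z)$ with the given $(M,Y)$ and $(M,Z)$ marginals. The UI of [2] is
$$UI(M;Z\setminus Y)=\inf_{Q\in\Delta_P}I_Q(M;Z\mid Y).$$
We write $Y\succeq Z$ if there is a stochastic kernel $K$ such that
$$\sum_xP_m(Y=x)K(z|x)=P_m(Z=z)\quad\text{for all }z\text{ and all }m\in\operatorname{supp}M. \tag{1}$$
This transitive relation is the Blackwell order [9]. The next lemma extends [2, Lemma 6] beyond finite alphabets.

**Lemma 1.** *Let $Y$ and $Z$ take countably many values, with conditional probabilities continuous in $m$. Then $UI(M;Z\setminus Y)=0$ if and only if $Y\succeq Z$.*

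*Proof.* See Appendix A. ∎

Our results therefore hold for every PID whose UI vanishes exactly under Blackwell dominance; see [10] for such measures.

## III. Unique Information in the Poisson System

We first define the linear system and find its threshold. We then compare two correlated channels, and finally treat other exponents.

### A. Definition of the Linear Poisson System

We call $\mathbf Y=A\mathbf G$ a *linear channel* if, given $M$, the generators are independent and $G_S\sim\mathrm{Poisson}(\gamma_SM)$, with $\gamma_S>0$ for $S\in\mathcal S$. Put
$$\Gamma=\sum_S\gamma_S,\qquad r_i=\sum_{S\ni i}\gamma_S ,$$
so that $r_i$ is the SNR of the count $Y_i$. The *correlation graph* on $[d]$ joins $i\ne j$ when some $S\in\mathcal S$ contains both. Its weighted independence number is
$$\alpha=\max_{I\text{ independent}}\ \sum_{i\in I}r_i=\max_{I\text{ independent}}\ \sum_{S\cap I\ne\emptyset}\gamma_S .$$
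We use the following hypothesis.

**(H)** $\mathcal S$ contains every singleton and every edge of the correlation graph.

It holds for the families in [6], which consist of all non-empty sets up to a given size.

An *independent channel with total SNR $b>0$* is a vector $\mathbf Z$ of conditionally independent $\mathrm{Poisson}(b_jM)$ counts with $\sum_jb_j=b$. Multinomial splitting produces $\mathbf Z$ from any $\mathrm{Poisson}(b'M)$ count with $b'\ge b$ [6, Lemma 5]. In particular, $\mathbf Z$ and $|\mathbf Z|$ dominate each other.

### B. UI in the Linear Poisson System

Our converse results for linear channels rest on Lemma 2. The vector $k$ in that lemma is the most likely fractional generator vector behind one well-chosen output of $\mathbf Y$. The curvature of the log-likelihood of that output is measured by
$$V(k)=\min_{\ell\in\mathbb R^d}\ \sum_{S\in\mathcal S}k_S\,(1-\ell(S))^2 .$$
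Below, $n\to\infty$, and implied constants may depend on everything except $n$.

**Lemma 2.** *Let $\mathbf Y$ be a linear channel such that $\mathcal S$ contains every singleton. Fix $0<m_1<m_2<m_3$, $b>0$ and $\kappa\ge0$. Suppose that functions $\phi_n:\mathbb N_0^d\to[0,1]$ satisfy*
$$\log E_m\phi_n(\mathbf Y)=n\log\frac{ebm}{n}+\sqrt{\kappa nm}+O(\log n),\qquad m\in\{m_1,m_2,m_3\}. \tag{2}$$
*Then for all large $n$ there are $m=m(n)\in[m_1,m_3]$ and $k=k(n)\in[0,\infty)^{\mathcal S}$ such that:*

- *(a) $k_S=\gamma_Sm\prod_{i\in S}\dfrac{k_i}{\gamma_im}$ for all $S\in\mathcal S$;*
- *(b) $\sum_Sk_S=n+O(\sqrt n)$;*
- *(c) $V(k)\le\frac14\sqrt{\kappa nm}+O(\log n)$;*
- *(d) every limit point $f$ of $k/n$ satisfies $b\le\sum_{S:f_S>0}\gamma_S$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\mathbf Y$ be a linear channel satisfying (H), and let $\mathbf Z$ be an independent channel with total SNR $b$. If the support of $M$ contains at least three positive points, then*
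$$UI(M;\mathbf Z\setminus\mathbf Y)=0\iff b\le\alpha .$$

*Proof.* Let $I$ be an independent set attaining $\alpha$. Each $S\in\mathcal S$ meets $I$ at most once, so $\sum_{i\in I}Y_i\sim\mathrm{Poisson}(\alpha M)$. Hence $b\le\alpha$ implies $\mathbf Y\succeq\mathbf Z$.

Conversely, suppose that the UI is zero. Lemma 1 gives a kernel $K$ from $\mathbf Y$ to $|\mathbf Z|$. By Stirling's formula, $\phi_n(x)=K(n|x)$ satisfies (2) with $\kappa=0$. Take $k$ from Lemma 2, so that $V(k)=O(\log n)$.

Let $ij$ be an edge. For every $\ell$,
$$(1-\ell_i)+(1-\ell_j)-(1-\ell_i-\ell_j)=1,$$
so one of the three brackets has absolute value at least $1/3$. By (H), all three occur in $V(k)$, and therefore
$$\min\{k_i,k_j,k_{ij}\}\le 9V(k)=O(\log n).$$
By (a), $k_{ij}$ is at least a positive constant times $k_ik_j$. It follows that
$$I=\{i:k_i>\log^2n\}$$
is an independent set for large $n$.

Pass to a subsequence along which $I$ is constant and $k/n\to f$. If $S\cap I=\emptyset$, then (a) gives $k_S=O(\log^{2d}n)$, so $f_S=0$. Now (d) yields $b\le\sum_{S\cap I\neq\emptyset}\gamma_S\le\alpha$. ∎

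**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *If all pairs of counts are correlated, then $\mathbf Y\succeq\mathbf Z$ if and only if $Y_i\succeq\mathbf Z$ for some single count $Y_i$.*
2. *The condition $b\le\alpha$ is unchanged if both channels are observed in $N$ conditionally independent trials.*
3. *For any fixed prior, deciding from rational rates whether $UI(M;\mathbf Z\setminus\mathbf Y)=0$ is NP-complete.*
4. *If the support of $M$ has a positive accumulation point, then both UI terms are positive exactly when $\alpha<b<\Gamma$.*

*Proof.* In part 1, $\alpha=\max_ir_i$. In part 2, both $\alpha$ and $b$ are multiplied by $N$.

In part 3, an independent set is a certificate. For hardness, take any graph, and set $\gamma_{ij}=1$ on its edges and $\gamma_i=d-\deg(i)$. Then $\alpha/d$ is its independence number.

For part 4, we show that $\mathbf Z\succeq\mathbf Y$ if and only if $b\ge\Gamma$. If $b\ge\Gamma$, split $|\mathbf Z|$ into the generators. Conversely, a kernel $K$ from $|\mathbf Z|$ to $\mathbf Y$ gives
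$$e^{(b-\Gamma)m}=\sum_nK(0|n)\frac{(bm)^n}{n!}$$
on the support, and hence for all $m$ by analyticity. The coefficient of $m$ shows that $b\ge\Gamma$. ∎

We next show that the assumptions of Theorem 1 cannot be dropped. The *symmetric channel with totals $(\Gamma_1,\Gamma_2)$* is the linear channel with $\gamma_i=\Gamma_1/d$, $\gamma_{ij}=\Gamma_2/\binom d2$, and no other generators.

**Example 1 (three values are needed).** Let $\mathbf Y$ be symmetric with totals $(1,1)$ and $d>60$. Let $Z\sim\mathrm{Poisson}(bM)$ with $b=1/20$. Since $\alpha=3/d<b$, we have $UI(M;Z\setminus\mathbf Y)>0$ when $M$ has support $\{1/64,1/8,1\}$. However, this UI is zero on each two-point subset $m<m'$ of that set.

To see this, fix $n\ge1$ and let $B=\{|\mathbf Y|\ge2n+2\}$. On $B$ we have $|\mathbf G|\ge n+1$. The likelihood ratio of $\mathbf G$ is $(m'/m)^{|\mathbf G|}e^{-2(m'-m)}$, and $m'/m\ge8>e^{2m'}$. Hence
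$$\frac{P_{m'}(B)}{P_m(B)}\ge\Big(\frac{m'}m\Big)^ne^{bm}\ge\frac{P_{m'}(Z\ge n)}{P_m(Z\ge n)} .$$
Using only the pair generators, and $m'e^{-m'}\ge1/10$, we also get
$$P_{m'}(B)\ge\frac{e^{-m'}m'^{\,n+1}}{(n+1)!}\ge\frac{(bm')^n}{n!}\ge P_{m'}(Z\ge n).$$
So deciding for $m'$ with a suitable probability on $B$ matches the power of the test $\{Z\ge n\}$ with no larger size. The optimal tests based on $Z$ are mixtures of these tests and the trivial ones. For two hypotheses, being at least as powerful at every level is equivalent to Blackwell dominance [9]. Thus $\mathbf Y\succeq Z$.

Our second example, and also Theorem 3, use a kernel that is not a thinning.

**Lemma 3.** *Let $\lambda,\mu\ge0$, and let $U\sim\mathrm{Poisson}(\lambda M)$ and $U'\sim\mathrm{Poisson}(\mu M)$ be conditionally independent. Then $U-U'\succeq\mathrm{Poisson}\big((\sqrt\lambda-\sqrt\mu)^2M\big)$ for every prior.*

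*Proof.* See Appendix C. ∎

**Example 2 (both parts of (H) are needed).** Let $d=3$. If the only generators are the three pairs, each with $\gamma_{ij}=1$, then $\alpha=2$ but $|\mathbf Y|/2\sim\mathrm{Poisson}(3M)$.

If instead the only generators have $\gamma_1=\gamma_2=1$ and $\gamma_3=\gamma_{\{1,2,3\}}=0.01$, then $\alpha=1.01$. Lemma 3, applied to $Y_1+Y_2-Y_3$, attains the SNR $(\sqrt{2.01}-0.1)^2>1.7$.

### C. UI Against an Amplified Copy

In the system of [6], multiplying every SNR by $c>1$ always gives a dominating channel. With linear rates, a gain of order $d$ can be required.

**Theorem 2.** *Let the support of $M$ contain at least three positive points. Let $\mathbf Z$ and $\mathbf Y$ be the symmetric channels on $d\ge3$ counts with totals $(\Gamma_1,\Gamma_2)$ and $(c\Gamma_1,c\Gamma_2)$, respectively. Put $r=(\Gamma_1+2\Gamma_2)/d$.*

1. *If $c\ge(\Gamma_1+\Gamma_2)/r$, then $UI(M;\mathbf Z\setminus\mathbf Y)=0$.*
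2. *If $1<c<\Gamma_2/r$, then $UI(M;\mathbf Z\setminus\mathbf Y)>0$. In fact, $\mathbf Y\not\succeq|\mathbf Z|$.*

Both bounds tend to $d/2$ as $\Gamma_1/\Gamma_2\to0$.

*Proof.* In part 1, the count $Y_1\sim\mathrm{Poisson}(crM)$ can be split into all the generators of $\mathbf Z$.

For part 2, put $\kappa=\Gamma_1^2/\Gamma_2$ and $y=\sqrt{\kappa nm}$. Summing over the number $2j$ of singleton events gives
$$P_m(|\mathbf Z|=2n)=e^{-(\Gamma_1+\Gamma_2)m}\,\frac{(\Gamma_2m)^n}{n!}\sum_{j=0}^n\frac{y^{2j}}{(2j)!}\prod_{i=0}^{j-1}\Big(1-\frac in\Big).$$
The sum is at most $e^y$. Its term $j=\lfloor y/2\rfloor$ equals $e^{y+O(\log n)}$, because $j=O(\sqrt n)$. Therefore
$$\log P_m(|\mathbf Z|=2n)=n\log\frac{e\Gamma_2m}{n}+\sqrt{\kappa nm}+O(\log n). \tag{3}$$

Suppose that $\mathbf Y\succeq|\mathbf Z|$ through a kernel $K$. Apply Lemma 2 with $\phi_n(x)=K(2n|x)$ and $b=\Gamma_2$. After passing to a subsequence and relabelling, we may assume that $k_1\ge\dots\ge k_d$ and $k/n\to f$. By (a),
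$$k_{ij}=\rho\,k_ik_j,\qquad \rho=\frac{d^2}{\binom d2\,c\kappa m}\asymp1. \tag{4}$$

*The three largest singleton entries have order $\sqrt n$.* By (b) and (4), $k_2^2\le k_1k_2=O(n)$, so $f_i=0$ for $i\ge2$. Since $\Gamma_2>cr$, property (d) gives a set $S\not\ni1$ with $f_S>0$. This set must be a pair, so $k_{23}\ge k_S$ and $k_2k_3\asymp n$. Together with $k_1k_2=O(n)$, this gives $k_1\asymp k_2\asymp k_3\asymp\sqrt n$.

*A lower bound on $V(k)$.* Substituting $\ell_i=\frac12+u_i$ gives
$$V(k)=\min_u\Big[\sum_ik_i\big(\tfrac12-u_i\big)^2+R(u)\Big],\qquad R(u)=\sum_{i<j}k_{ij}(u_i+u_j)^2 .$$
We have $k_{12}\asymp k_{13}\asymp k_{23}\asymp n$ and $2u_1=(u_1+u_2)+(u_1+u_3)-(u_2+u_3)$. Hence $u_1^2=O(R(u)/n)$, uniformly in $u$. For $i\ne1$ we have $k_i=O(k_{1i}/\sqrt n)$, so
$$k_iu_i^2\le2k_i(u_1+u_i)^2+2k_iu_1^2=O\big(R(u)/\sqrt n\big).$$
Thus $R(u)\ge\tau\sum_ik_iu_i^2$ for some $\tau\asymp\sqrt n$. Let $\sigma=\sum_ik_i$. Minimizing over each $u_i$ separately, we obtain
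$$V(k)\ge\frac{\tau}{1+\tau}\cdot\frac\sigma4 .$$

*A lower bound on $\sigma$.* Since $\sigma=O(\sqrt n)$, property (b) and (4) give
$$n+O(\sqrt n)=\rho\sum_{i<j}k_ik_j\le\rho\binom d2\frac{\sigma^2}{d^2}=\frac{\sigma^2}{c\kappa m}.$$
Therefore $V(k)\ge(\frac14-o(1))\sqrt{c\kappa nm}$. As $c>1$, this contradicts (c). ∎

If only the total count is recorded, no gain is large enough.

**Corollary 2.** *Fix $\Gamma_1,\Gamma_2>0$. For $c>0$, let $W_c=U+2U'$, where $U$ and $U'$ are conditionally independent Poisson counts with means $c\Gamma_1M$ and $c\Gamma_2M$. If the support of $M$ contains at least three positive points, then $UI(M;W_c\setminus W_{c'})>0$ for all $c\ne c'$.*

*Proof.* After rescaling, it suffices to compare $W_1$ with $W_c$ for $c>1$. For every $d$, these have the laws of $|\mathbf Z|$ and $|\mathbf Y|$ in Theorem 2. For large $d$ we have $c<\Gamma_2/r$, so $W_c\not\succeq W_1$.

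If $W_1\succeq W_c$, then $\mathbf Z\succeq|\mathbf Y|$. By (3) for $|\mathbf Y|$, Lemma 2 applies to the channel $\mathbf Z$ with $b=c\Gamma_2$. Since $k_ik_j=O(n)$ for $i\neq j$, at most one singleton has $f_i>0$. Then (d) gives $c\Gamma_2\le\Gamma_2+\Gamma_1/d$, which fails for large $d$. ∎

### D. UI for Other Exponents

Fix a graph on $[d]$ and a real number $a>0$. The *pairwise channel with exponent $a$* has a generator of mean $\gamma_iM$ for each vertex and one of mean $\gamma_{ij}M^a$ for each edge, with all coefficients positive. Define
$$\alpha_0=\max_{I\text{ independent}}\sum_{i\in I}\gamma_i,\qquad \beta=\sum_C\big(\sqrt{\lambda_C}-\sqrt{\mu_C}\big)^2 .$$
Here $C$ ranges over the bipartite connected components, and $\lambda_C,\mu_C$ are the sums of $\gamma_i$ over the two sides of $C$. An isolated vertex has one empty side.

**Theorem 3.** *Let $\mathbf Y$ be a pairwise channel with exponent $a$, and let $\mathbf Z$ be an independent channel with total SNR $b$. Suppose that the support of $M$ has a positive accumulation point.*

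1. *If $a\notin\{1,2\}$ and $UI(M;\mathbf Z\setminus\mathbf Y)=0$, then $b\le\alpha_0$.*
2. *If $a$ is irrational, then $UI(M;\mathbf Z\setminus\mathbf Y)=0$ if and only if $b\le\beta$.*

*Proof.* We first show that $b\le\beta$ is sufficient, for every $a$. On a bipartite component, subtracting the total count of one side from that of the other cancels every edge generator. Apply Lemma 3 to these conditionally independent differences and add the outputs. The result is $\mathrm{Poisson}(\beta M)$.

Now suppose that the UI is zero. Let $K$ be a kernel from $\mathbf Y$ to $|\mathbf Z|$, and let $\phi_n(x)=K(n|x)$. Put $\Gamma_1=\sum_i\gamma_i$ and $\Gamma_2=\sum_{ij}\gamma_{ij}$. For an integer generator vector $k$, define
$$w(k)=\prod_S\frac{\gamma_S^{k_S}}{k_S!},\qquad T(k)=\sum_ik_i+a\sum_{ij}k_{ij}.$$
Then (1) reads
$$\sum_k\phi_n(Ak)\,w(k)\,m^{T(k)}=\frac{(bm)^n}{n!}\exp\big((\Gamma_1-b)m+\Gamma_2m^a\big). \tag{5}$$
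Both sides are entire functions of $\log m$, so (5) holds for all $m>0$. All exponents lie in the locally finite set $\Lambda=\mathbb N_0+a\mathbb N_0$, so we may compare coefficients successively as $m\to0$. Since the terms on the left are non-negative,
$$\phi_n(Ak)>0\ \Longrightarrow\ T(k)-n\in\Lambda. \tag{6}$$
Moreover, $\pi_n(k)=\phi_n(Ak)w(k)\,n!/b^n$ is a probability distribution on $\{k:T(k)=n\}$.

A *merge* on an edge $ij$ lowers $k_i$ and $k_j$ by one and raises $k_{ij}$ by one. A *split* is its inverse. Both preserve $Ak$, and they change $T$ by $a-2$ and $2-a$, respectively.

*The case $a<1$.* By (6), no vector in the support of $\pi_n$ admits a merge. So $\{i:k_i>0\}$ is independent for every such vector. Summing over the possible independent sets, we get, for every $t>0$,
$$\frac{b^n}{n!}\le2^d\,t^{-n}\exp(\alpha_0t+\Gamma_2t^a).$$
Set $t=n/\alpha_0$, take $n$-th roots and let $n\to\infty$. This gives $b\le\alpha_0$.

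*The case $a>1$, $a\ne2$.* Now $2-a\notin\Lambda$. By (6), no vector in the support of $\pi_n$ admits a split, so all of its edge entries vanish. A merge on $ij$ is injective, and it multiplies the weight of such a vector by $\gamma_{ij}k_ik_j/(\gamma_i\gamma_j)$. Hence (5) at $m=1$ gives
$$\sum_k\pi_n(k)\,k_ik_j\le\frac{\gamma_i\gamma_j}{\gamma_{ij}}\,e^{\Gamma_1+\Gamma_2}.$$
By Markov's inequality there is an integer $L$, not depending on $n$, such that $\{i:k_i>L\}$ is independent with $\pi_n$-probability at least $1/2$. Therefore, for every $t>0$,
$$\frac{b^n}{2\,n!}\le2^d\,t^{-n}e^{\alpha_0t}(1+\Gamma_1t)^{Ld}.$$
The same choice of $t$ gives $b\le\alpha_0$. This proves part 1.

*The case of irrational $a$.* Now $T(k)$ determines both $\sum_ik_i$ and $\sum_{ij}k_{ij}$. By (6), $\phi_0(x)=1$ whenever $x$ is a sum of edge vectors $e_i+e_j$. Comparing coefficients in (5) for $n=0$ also shows that $E\phi_0(\mathbf Y)=e^{-bt}$ when the generators have means $\gamma_it$ and $\gamma_{ij}u$, for *any* $t,u>0$.

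Let $\mathcal L$ be the lattice generated by the edge vectors. If $(G_1,\dots,G_d)\in\mathcal L$, then $\mathbf Y$ is a sum of edge vectors once all the $G_{ij}$ are large enough. Letting $u\to\infty$, we obtain
$$e^{-bt}\ge\Pr\big[(G_1,\dots,G_d)\in\mathcal L\big],\qquad G_i\sim\mathrm{Poisson}(\gamma_it).$$

This probability factors over components. The lattice contains $e_i-e_j$ when an even walk joins $i$ to $j$, and $e_i+e_j$ when an odd walk does. On a non-bipartite component, membership therefore means that the total is even, which has probability at least $1/2$. On a bipartite component $C$, it means that the two sides have equal totals. Considering the common value $\lfloor t\sqrt{\lambda_C\mu_C}\rfloor$ shows that this has probability at least $\exp\big(-t(\sqrt{\lambda_C}-\sqrt{\mu_C})^2-o(t)\big)$. Letting $t\to\infty$ gives $b\le\beta$. ∎

## IV. Unique Information in the Multinomial System

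In the multinomial system of [6], each of $M$ items falls into one class. We allow an item to trigger several counters, or none. Let $(G_S)_{S\subseteq[d]}\sim\mathrm{Multinomial}(M,(p_S))$ and $Y_i=\sum_{S\ni i}G_S$. Define $\mathcal S$, the correlation graph and $\alpha$ as in Sec. III-A, using $\gamma_S=p_S$ for the non-empty sets with $p_S>0$.

**Theorem 4.** *Suppose that $M$ has support $\mathbb N_0$ and that (H) holds. Let $Z\sim\mathrm{Binomial}(M,q)$ with $0<q\le1$. Then $UI(M;Z\setminus\mathbf Y)=0$ if and only if $q\le\alpha$.*

*Proof.* For an optimal independent set $I$, we have $\sum_{i\in I}Y_i\sim\mathrm{Binomial}(M,\alpha)$. If $q\le\alpha$, this count can be thinned to $Z$.

Conversely, suppose that one kernel satisfies (1) for every number of items. Average (1) over a $\mathrm{Poisson}(t)$ number of items. The same kernel then maps the linear channel with rates $p_St$ to $\mathrm{Poisson}(qt)$ for all $t>0$. Theorem 1 gives $q\le\alpha$. ∎

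## V. Discussion and Limitations

We have shown that the exponents in [6] cannot be removed by a better proof. With linear rates and under (H), no processing of correlated counts simulates a stronger Poisson channel than adding up an uncorrelated subset of them, once the message has three positive values.

Our results decide whether UI vanishes, and do not estimate its size. The obstructions occur at rare outputs, so a positive UI may be very small. The formulas obtained by setting it to zero may still be good approximations.

Theorem 1 requires $\mathbf Z$ to be an independent channel. For two correlated channels we treat only the symmetric case, where the bounds of Theorem 2 differ by the factor $1+\Gamma_1/\Gamma_2$. Theorem 3 covers only pairwise dependence, and for rational $a\notin\{1,2\}$ it places the threshold between $\beta$ and $\alpha_0$ without determining it. All results are for scalar $M$.

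## References

[1] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[2] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay, "Quantifying unique information," *Entropy*, vol. 16, pp. 2161–2183, 2014.

[3] A. B. Barrett, "Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems," *Phys. Rev. E*, vol. 91, 052802, 2015.

[4] O. Sheelo, T. Golan, and A. Pakman, "Gaussian BROJA partial information decomposition in closed form," arXiv:2610.13464, 2026.

[5] A. Kolchinsky, "Redundancy and synergy in multivariate Gaussians via the Blackwell order," arXiv:2610.07360, 2026.

[6] C. Goswami, A. Merkley, and P. Grover, "Computing unique information for Poisson and multinomial systems," arXiv:2305.07013, 2023.

[7] C. Goswami and A. Merkley, "Analytically deriving partial information decomposition for affine systems of stable and convolution-closed distributions," *Adv. Neural Inf. Process. Syst.*, vol. 37, 2024.

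[8] H. Kim, B. Nachman, and A. El Gamal, "Superposition coding is almost always optimal for the Poisson broadcast channel," arXiv:1508.04228, 2015.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.

[10] P. Venkatesh and G. Schamberg, "Partial information decomposition via deficiency for multivariate Gaussians," *Proc. IEEE ISIT*, pp. 2892–2897, 2022.

[11] A. Barvinok and J. A. Hartigan, "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes," *Adv. Appl. Math.*, vol. 45, 2010.

[12] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[13] P. Diaconis and B. Sturmfels, "Algebraic algorithms for sampling from conditional distributions," *Ann. Statist.*, vol. 26, 1998.

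[14] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[15] D. Karlis and L. Meligkotsidou, "Multivariate Poisson regression with covariance structure," *Statist. Comput.*, vol. 15, 2005.

## Appendix

### A. Proof of Lemma 1

A kernel satisfying (1) defines a Markov chain $M\to Y\to Z$ in $\Delta_P$, so the UI is zero.

Conversely, take $Q_j\in\Delta_P$ with $I_{Q_j}(M;Z|Y)\to0$, and let $K_j$ be the conditional law of $Z$ given $Y$ under $Q_j$. This conditional mutual information equals $D(Q_j\,\|\,P_{MY}K_j)$. By Pinsker's inequality, for each $z$,
$$E\Big|P_M(Z=z)-\sum_xP_M(Y=x)K_j(z|x)\Big|\to0 .$$
Along a diagonal subsequence, $K_j\to K$ pointwise, with $\sum_zK(z|x)\le1$. Dominated convergence gives (1) for almost every $m$. Both sides of (1) are continuous in $m$, the left side by Scheffé's lemma, so (1) holds on the whole support. Summing (1) over $z$ shows that $\sum_zK(z|x)=1$ whenever $P_m(Y=x)>0$ for some $m$ in the support. The remaining rows may be replaced by arbitrary distributions. ∎

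### B. Proof of Lemma 2

Use the variable $s=\log m$. Put $s_j=\log m_j$ and
$$H(s)=n\log(eb/n)+ns+\sqrt{\kappa n}\,e^{s/2}.$$

*Step 1: choosing one output.* Since $E_{m_2}e^{|\mathbf Y|}<\infty$, we have $P_{m_2}(|\mathbf Y|>n^2)=O(e^{-n^2})$. By (2), for large $n$ at least half of $E_{m_2}\phi_n(\mathbf Y)$ therefore comes from the at most $(n^2+1)^d$ outputs with $|x|\le n^2$. Fix the output $x$ among these that contributes most. Then
$$\log\phi_n(x)+\log P_{m_j}(\mathbf Y=x)\le H(s_j)+O(\log n),\qquad j=1,2,3, \tag{7}$$
with equality up to $O(\log n)$ for $j=2$.

*Step 2: approximating its likelihood.* Let $J=\{i:x_i>0\}$, and define
$$F(s)=\min_{\theta\in\mathbb R^J}\Big[\sum_{S\in\mathcal S,\ S\subseteq J}\gamma_Se^{s+\theta(S)}-\sum_{i\in J}\theta_ix_i\Big].$$
Because $\mathcal S$ contains the singletons, the bracket is coercive in $\theta$ and its Hessian in $\theta$ is positive definite. The minimizer is therefore unique and smooth in $s$. At the minimizer, put $k_S=\gamma_Se^{s+\theta(S)}$ for $S\subseteq J$, and $k_S=0$ otherwise. This vector satisfies (a) with $m=e^s$, and the first-order conditions say that $Ak=x$.

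The joint Hessian of the bracket in $(s,\theta)$, evaluated in the direction $(1,-\ell)$, equals $\sum_Sk_S(1-\ell(S))^2$. The envelope and Schur complement formulas thus give
$$F'(s)=\sum_Sk_S,\qquad F''(s)=V(k). \tag{8}$$

Define $\Psi(h)=\sum_Sh_S\log(e\gamma_Sm/h_S)$, where terms with $h_S=0$ are zero. For $y\ge0$ we have $y\log(e\lambda/y)\le\lambda e^t-yt$, with equality when $y=\lambda e^t$. Any $h\ge0$ with $Ah=x$ vanishes on the sets $S\not\subseteq J$. Taking $\lambda=\gamma_Sm$ and $t=\theta(S)$, we get
$$\Psi(h)\le F(s)=\Psi(k)\qquad\text{for all }h\ge0\text{ with }Ah=x. \tag{9}$$

The probability $P_m(\mathbf Y=x)$ is a sum over at most $(n^2+1)^{|\mathcal S|}$ integer vectors $h\ge 0$ with $Ah=x$. By Stirling's formula, each term is $\exp(\Psi(h)+O(\log n))$. One such vector is obtained by rounding down the non-singleton entries of $k$ and raising the singleton entries to restore $Ah=x$. This moves each entry by $O(1)$ within $[0,n^2]$, so it changes $\Psi$ by $O(\log n)$. Together with (9), this proves
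$$\log P_{e^s}(\mathbf Y=x)=F(s)+O(\log n),\qquad s\in[s_1,s_3]. \tag{10}$$

*Step 3: touching.* Let $D(s)=H(s)-F(s)-\log\phi_n(x)$. By (7) and (10), there is a constant $C$ such that
$$D(s_1)\ge-C\log n,\qquad D(s_2)\le C\log n,\qquad D(s_3)\ge-C\log n .$$
Choose a constant $C'$ with $C'(s_j-s_2)^2>2C$ for $j=1,3$. Then $D(s)+C'(s-s_2)^2\log n$ attains its minimum over $[s_1,s_3]$ at an interior point $s$. At that point,
$$D(s)\le C\log n,\qquad D'(s)=O(\log n),\qquad D''(s)\ge-2C'\log n .$$
Take $m=e^s$ and the corresponding $k$. We have $H'(s)=n+\frac12\sqrt{\kappa nm}$ and $H''(s)=\frac14\sqrt{\kappa nm}$, so (8) gives (b) and (c).

*Step 4: the total rate.* Since $\phi_n(x)\le1$,
$$\Psi(k)=F(s)\ge H(s)-C\log n\ge n\log(em/n)+n\log b-C\log n .$$
On the other hand, (b) gives
$$\Psi(k)=n\log\frac{em}{n}+n\sum_S\frac{k_S}{n}\log\frac{\gamma_S}{k_S/n}+O(\sqrt n\log n).$$
Any limit point $f$ of $k/n$ is a probability vector, again by (b). Comparing the two displays and applying Jensen's inequality, we obtain
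$$\log b\le\sum_{S:f_S>0}f_S\log\frac{\gamma_S}{f_S}\le\log\sum_{S:f_S>0}\gamma_S .$$
This is (d). ∎

### C. Proof of Lemma 3

The claim is trivial if $\lambda\mu=0$ or $\lambda=\mu$. Otherwise, put $g=2\sqrt{\lambda\mu}$ and $v=(\lambda+\mu)/g>1$. Let $I_j$ be the modified Bessel functions and $T_j$ the Chebyshev polynomials of the first kind. Let $\epsilon_0=1$ and $\epsilon_j=2$ for $j\ge1$. The generating function $e^{y(z+1/z)/2}=\sum_{j\in\mathbb Z}I_{|j|}(y)z^j$ gives both
$$e^{yw}=\sum_{j\ge0}\epsilon_jI_j(y)T_j(w)$$
and
$$P_m(|U-U'|=j)=e^{-(\lambda+\mu)m}\,\epsilon_jI_j(gm)T_j(v).$$

All zeros of $T_j$ lie in $(-1,1)$, and its leading coefficient is positive. Hence the polynomial $T_j(1+(v-1)z)/T_j(v)$ has non-negative coefficients in $z$, and they sum to one. When $|U-U'|=j$, output a count with this probability generating function. The generating function of the output given $M=m$ is
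$$e^{-(\lambda+\mu)m}\,e^{gm(1+(v-1)z)}=\exp\big((\sqrt\lambda-\sqrt\mu)^2\,m\,(z-1)\big),$$
as required. ∎
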